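# Which Fuzzy Simplicial Sets Come from Metric Spaces?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The UMAP algorithm of McInnes et al. [14] is motivated by a singular nerve that turns metric spaces into fuzzy simplicial sets. Wegmann [20] recently gave a rigorous construction of this functor and its left adjoint. The topological singular nerve is an equivalence of homotopy theories, whereas the unit of the metric adjunction is not a weak equivalence [9]. We prove that the nerve, defined on all extended pseudo-metric spaces, nevertheless induces a fully faithful functor of ∞-categories, and we determine its image. In particular, we classify the Vietoris–Rips filtrations of metric spaces up to homotopy. They are subject to exactly two restrictions, one at scale $0$ and one at scale $\infty$. The proof uses a new metric realization based on the $\ell_\infty$ metric. We also show that this equivalence does not arise from any model structure on metric spaces, and we discuss what it means for UMAP.

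## 1 Introduction

McInnes et al. [14] justify UMAP by an adjunction between fuzzy simplicial sets and extended pseudo-metric spaces, adapted from a draft by Spivak [17]. Wegmann [20] repaired both constructions and described them explicitly. He works with *normed* simplicial sets, in which a membership strength $a$ is replaced by the norm $-\log a$. In this language, the $n$-simplices of the finite singular nerve of $M$ are the tuples $(x_0,\dots,x_n)$ of finite diameter, normed by their diameter [20, Section 4.5].

This description makes sense for every object $M$ of the category $\mathit{EPMet}$ of extended pseudo-metric spaces and non-expansive maps. We denote the result by $\mathit{VR}(M)$, because its simplices of norm at most $r$ model the Vietoris–Rips complex $\mathit{VR}_r(M)$.

Simplicial sets can stand in for topological spaces because the two have the same homotopy theory. The goal of this article is to prove the corresponding statement for metric spaces. For a normed simplicial set $S$, let $S^{\le r}$ consist of the simplices of norm at most $r$. We call $S\to S'$ a *weak equivalence* if $S^{\le r}\to S'^{\le r}$ is a weak homotopy equivalence for all $r>0$. We call a non-expansive map $f$ a weak equivalence if $\mathit{VR}(f)$ is one. The level $r=0$ is left out because it only lists the points of $M$ up to distance zero.

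**Main Theorem:** After inverting the weak equivalences on both sides, $\mathit{VR}$ becomes a fully faithful functor of ∞-categories. A normed simplicial set $S$ lies in its essential image if and only if

- **(A)** the map $\operatorname{holim}_{s>0}S^{\le s}\to S^{\le r}$ is surjective on path components for every $r>0$, and
- **(B)** every path component of $S$ is weakly contractible.

Condition (A) holds, for example, if all vertices have norm $0$. Both conditions are easily seen to be necessary. The theorem says that the triangle inequality imposes nothing else on persistent homotopy types, on maps between them, or on higher homotopies. No shift or reparametrization of the scale is involved.

Section 2 collects the categorical tools. In Section 3, we replace objects satisfying (A) and (B) by weighted simplicial complexes of a special form. In Section 4, we realize these complexes as metric spaces, prove the Main Theorem, and derive a finite variant. Section 5 contains consequences and the relationship to UMAP.

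### 1.1 Earlier Results

1. Jardine [9] studied the homotopy theory of the finite metric realization. He proved that the unit of the adjunction is a weak equivalence on the ordered Vietoris–Rips filtration of a metric space [9, Theorem 16], and noted that this fails for general filtrations [9, Remark 17].

   It fails even under (A) and (B). Consider a triangle with vertices of norm $0$, edges of norm $1$ and interior of norm $2$. It is a circle at the levels $1\le r<2$. Its finite metric realization consists of three points at mutual distance $1$, so the circle is lost.

2. Vaccarino, Patania and Petri [19] realize the persistent homology of filtered finite spaces by clique complexes of weighted graphs, with no triangle inequality. Adding a large constant to finitely many edge weights restores the triangle inequality, but it moves every scale.

3. Unfiltered comparisons of homotopy theories are known for small categories, by Thomason [18], and between graphs and spaces with an involution, by Matsushita [12].

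4. Our realization is a set of functions with the supremum metric. This idea comes from the tight span of Isbell [7] and Dress [3], which Hirai [6] extended to distances that violate the triangle inequality. Lim, Mémoli and Okutan [10] use such spaces to describe the Vietoris–Rips filtration of a given metric space.

We know of no earlier description of the image of $\mathit{VR}$ up to weak equivalence, or of the mapping spaces in this localization of $\mathit{EPMet}$.

## 2 Categorical Background

This section adapts established results to our purposes. We use the language of ∞-categories [11] and write $\mathcal S$ for the ∞-category of spaces. Limits and colimits in $\mathcal S$ are homotopy limits and colimits. A space is *discrete* if its components are contractible. Large categories are treated as small ones in a larger universe.

### 2.1 Presentations

We will compose several localizations and restrict them to subcategories. Neither operation preserves localizations in general, so we use a stronger notion.

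**Definition 2.1.1:** Let $q:\mathcal C\to\mathcal D$ be a functor of ∞-categories. A morphism inverted by $q$ is a **$q$-equivalence**. We call $q$ a **presentation** if the following hold.

- (P1) For every full subcategory $\mathcal D'\subseteq\mathcal D$ that is closed under equivalence, $q^{-1}(\mathcal D')\to\mathcal D'$ is the localization at the $q$-equivalences.
- (P2) Every morphism of $\mathcal D$ is equivalent, as an arrow, to one of the form $q(f)$.
- (P3) Objects with equivalent images are joined by a zigzag of $q$-equivalences.

The restrictions in (P1) are then presentations as well.

**Lemma 2.1.2:** Let $u:\mathcal C\to\mathcal D$ and $q:\mathcal D\to\mathcal E$ be functors. In each of the following cases, $q$ is a presentation if and only if $qu$ is one.

1. The functor $u$ is a presentation.
2. There is a functor $u':\mathcal D\to\mathcal C$ such that $uu'$ is joined to the identity by a zigzag of natural $q$-equivalences, and $u'u$ is joined to the identity by a zigzag of natural $qu$-equivalences.

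In particular, a functor with a fully faithful right adjoint is a presentation.

**Proof:** For (P1), restrict $\mathcal C$ and $\mathcal D$ to the preimages of a subcategory $\mathcal E'$. We show that $u$ induces an equivalence between their localizations at the $qu$-equivalences and the $q$-equivalences.

1. By (P1) for $u$, a functor on $\mathcal C$ that inverts the $qu$-equivalences descends uniquely to $\mathcal D$. By (P2) for $u$, the descended functor inverts the $q$-equivalences. So the two localizations have the same universal property. Conditions (P2) and (P3) pass from $qu$ to $q$ because $u$ is essentially surjective. To pass them from $q$ to $qu$, lift arrows along $u$ by (P2) and join the ends of the lifts by (P3).

2. We have $quu'\simeq q$. Hence $u$, $u'$ and the functors in the zigzags preserve the relevant equivalences and the preimages of $\mathcal E'$. The zigzags become natural equivalences after localization [13, Lemma 1.24], so $u$ and $u'$ become inverse to each other. Conditions (P2) and (P3) are transferred by applying $u$ or $u'$ and using the zigzags.

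The last claim is case 2 with $q$ the identity and $u'$ the right adjoint. □

The first part of the next lemma is Hinich's criterion [5, Lemma 1.3.6], which he states for ordinary categories. We follow his proof.

**Lemma 2.1.3:** A functor $q:\mathcal C\to\mathcal D$ is a presentation in each of the following cases.

1. For every $n\ge0$, all homotopy fibers of $\mathrm{Fun}([n],\mathcal C)\to\mathrm{Fun}([n],\mathcal D)$ are weakly contractible ∞-categories.
2. It is the canonical functor $\mathrm{Fun}(J,\mathit{sSet})\to\mathrm{Fun}(J,\mathcal S)$ for a small category $J$.

**Proof:** Let $W_n\subseteq\mathrm{Fun}([n],\mathcal C)$ contain all objects and the objectwise $q$-equivalences. By [13, Theorem 3.8], the complete Segal space generated by $[n]\mapsto|W_n|$ is that of the localization of $\mathcal C$. It therefore suffices to show that the maps
$$|W_n|\longrightarrow\mathrm{Fun}([n],\mathcal D)^{\simeq}$$
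to the maximal ∞-groupoids are equivalences. Indeed, passing to $\mathcal D'$ restricts these maps to unions of components, which gives (P1). The cases $n=1$ and $n=0$ give (P2) and (P3).

In case 1, the homotopy fibers of these maps are the classifying spaces of the given fibers, since the targets are ∞-groupoids. In case 2, we use the Dwyer–Kan classification theorem [4]: the nerve of the objectwise weak equivalences between diagrams of simplicial sets is the maximal ∞-groupoid of their homotopy theory. For diagrams on $[n]\times J$, this homotopy theory is $\mathrm{Fun}([n]\times J,\mathcal S)$ [11, Proposition 4.2.4.4]. □

### 2.2 Simplicial Complexes

For a simplicial complex $K$, let $\mathit{Tup}(K)$ be the simplicial set of tuples of vertices that span a simplex. The natural affine map $|\mathit{Tup}(K)|\to|K|$ is a homotopy equivalence, because both sides preserve unions and intersections of subcomplexes and are contractible for a simplex; see also [8, Theorem 11.5]. We use it to regard complexes as objects of $\mathcal S$. In particular, for a poset $Q$ with order complex $\mathit{Ord}(Q)$, the inclusion of the nerve $NQ\to\mathit{Tup}(\mathit{Ord}(Q))$ is a weak homotopy equivalence.

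The *full simplex* on a set consists of all its finite nonempty subsets. Simplicial maps $f,g$ are *contiguous* if $f(\sigma)\cup g(\sigma)$ is a simplex for every simplex $\sigma$. Contiguous maps are homotopic. We also need the following case of Quillen's Theorem A.

**Lemma 2.2.1:** [15] A simplicial map $p:K\to L$ is a homotopy equivalence if, for every simplex $\tau$ of $L$, the full subcomplex of $K$ on the vertices $p^{-1}(\tau)$ is contractible.

For example, a distance-preserving surjection induces homotopy equivalences on all Vietoris–Rips complexes, since these preimages are full simplices.

To pass from simplicial sets to complexes, we use a variant of a construction of Segal [16]. For a simplicial set $X$, let $\mathit{Pos}(X)$ consist of the pairs $(I,x)$ with $I\subset\mathbb N$ finite and nonempty and $x\in X(I)$, where $I$ is viewed as an ordinal. We set $(I,x)\le(I',x')$ if $I\subseteq I'$ and $x'$ restricts to $x$.

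**Lemma 2.2.2:** There is a natural weak homotopy equivalence $N\mathit{Pos}(X)\to X$.

**Proof:** Send a chain $(I_0,x_0)\le\dots\le(I_k,x_k)$ to the pullback of $x_k$ along $[k]\to I_k$, $i\mapsto\max I_i$. Since
$$N\mathit{Pos}(X)_k=\coprod_{I_0\subseteq\dots\subseteq I_k}X(I_k),$$
the functor $N\mathit{Pos}$ preserves colimits and monomorphisms. By induction over skeleta, it suffices to treat $X=\Delta^n$.

Order $\mathbb N\times[n]$ by $(a,i)<(a',i')$ if $a<a'$ and $i\le i'$. This poset is directed, so its order complex is contractible. The face poset of that complex is $\mathit{Pos}(\Delta^n)$. □

**Notation 2.2.3:** For a poset $J$ and a diagram $H:J\to\mathit{sSet}$, let $BH$ be the Bousfield–Kan homotopy colimit [1]. Its $n$-simplices are the pairs $(j_0\le\dots\le j_n,\ x\in H(j_0)_n)$. We call $j_n$ the **grade** of such a simplex. The simplices of grade at most $j$ form a simplicial subset $B_jH$. It is the homotopy colimit over a poset with greatest element $j$, so the natural map $B_jH\to H(j)$ is a weak homotopy equivalence.

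### 2.3 Persistent Spaces

**Definition 2.3.1:** A **persistent space** is a functor $F:(0,\infty)\to\mathcal S$. We write $F(\infty)$ for its colimit. The full subcategory $\mathcal P$ consists of the persistent spaces such that

- (A) $\pi_0\lim F\to\pi_0F(r)$ is surjective for all $r>0$,
- (B) $F(\infty)$ is discrete.

Persistent spaces are the homotopy theory of normed, or equivalently fuzzy, simplicial sets.

**Lemma 2.3.2:** The functor $S\mapsto(S^{\le r})_{r>0}$ from normed simplicial sets to persistent spaces is a presentation. It sends $\mathit{VR}(M)$ into $\mathcal P$ for every $M$.

**Proof:** The levels $r\ge0$ embed normed simplicial sets as a full subcategory of $\mathrm{Fun}([0,\infty),\mathit{sSet})$. The functor $B$, with the grade as norm, satisfies Lemma 2.1.2 (2). By Lemma 2.1.3 (2), we obtain a presentation of $\mathrm{Fun}([0,\infty),\mathcal S)$. Restriction to $(0,\infty)$ is also a presentation, because right Kan extension is a fully faithful right adjoint.

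All complexes $\mathit{VR}_r(M)$ have the vertex set $M$, which gives (A). Their union is a disjoint union of full simplices, which gives (B). □

The Main Theorem will thus follow if we show that $\mathit{VR}:\mathit{EPMet}\to\mathcal P$ is a presentation.

## 3 Gauged Complexes

Condition (B) says that every cycle of positive degree dies eventually. In a metric space, more is true: all cycles in a ball die by a common scale. To realize a persistent space, we must therefore exhaust it by pieces that can play the role of balls. We construct such exhaustions in Section 3.1 and make them combinatorial in Sections 3.2 and 3.3.

### 3.1 Exhaustions of Persistent Spaces

From now on, let $J=\{(r,m)\mid 0\le r\le m<\infty\}$ with the product order. We think of $r$ as the scale and of $m$ as the size of the piece. For $H:J\to\mathcal S$, put $H(r,\infty)=\operatorname{colim}_mH(r,m)$ and $H(\infty)=\operatorname{colim}_JH$.

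**Definition 3.1.1:** The full subcategory $\mathcal H\subseteq\mathrm{Fun}(J,\mathcal S)$ consists of the diagrams such that

- $\pi_0H(0,\infty)\to\pi_0H(r,\infty)$ is surjective for all $r$,
- $H(\infty)$ is discrete, and each $H(m,m)\to H(\infty)$ is an equivalence onto a union of components.

If $F(\infty)$ is contractible, the pieces will be the homotopy fibers of $F(r)\to F(m)$ over a base point. In general we need a base point for every component. These cannot be chosen functorially, but the ∞-category of choices is weakly contractible.

**Proposition 3.1.2:** The functor $\mathcal H\to\mathcal P$, $H\mapsto(H(r,\infty))_{r>0}$, is a presentation.

**Proof:** Let $F:[0,\infty)\to\mathcal S$ have a discrete colimit. An *anchor* of $F$ is a map $G\to F$ such that $G(\infty)\to F(\infty)$ is an equivalence and each $G(m)\to G(\infty)$ is an equivalence onto a union of components.

Anchors exist. For each $c\in\pi_0F(\infty)$, choose $t_c$ and a point of $F(t_c)$ that maps to $c$. The functor $G(m)=\{c\mid t_c\le m\}$ is a coproduct of corepresentable functors, and the chosen points define an anchor $G\to F$.

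Let $\mathcal P^+$ consist of the functors $F:[0,\infty)\to\mathcal S$ with discrete colimit for which all maps $\pi_0F(0)\to\pi_0F(r)$ are surjective. Let $\mathcal A$ be the full subcategory of the arrow category on the anchors of objects of $\mathcal P^+$. Our functor is the composite
$$\mathcal H\xrightarrow{\;L\;}\mathcal A\longrightarrow\mathcal P^+\longrightarrow\mathcal P,$$
where $L(H)$ is the map $H(m,m)\to H(m,\infty)$, the second functor forgets the anchor, and the third restricts to $r>0$. We show that each is a presentation.

**1. The functor $\mathcal P^+\to\mathcal P$.** Right Kan extension sets $F(0)=\lim F$. By (A) it maps $\mathcal P$ into $\mathcal P^+$, so it is a fully faithful right adjoint.

**2. The functor $\mathcal A\to\mathcal P^+$.** We apply Lemma 2.1.3 (1). The fiber over $F_\bullet=(F_0\to\dots\to F_n)$ is the full subcategory of
$$\mathrm{Fun}([n]\times[0,\infty),\mathcal S)_{/F_\bullet}$$
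on the maps $G_\bullet\to F_\bullet$ that are anchors for each $i\in[n]$. Take a finite diagram in this fiber, possibly empty, and let $X_\bullet\to F_\bullet$ be its limit in the slice. Filtered colimits of spaces commute with finite limits, so each $X_i(\infty)\to F_i(\infty)$ is an equivalence.

Choose an anchor $G_n\to X_n$. Given an anchor $G_{i+1}\to X_{i+1}$, the pullback $X_i\times_{X_{i+1}}G_{i+1}$ has the discrete colimit $X_i(\infty)$. Choose an anchor $G_i$ of this pullback. It is also an anchor of $X_i$. The resulting squares form a map $G_\bullet\to X_\bullet$ whose source lies in the fiber.

Hence every finite diagram in the fiber has a cone. So the fiber is cofiltered, and therefore weakly contractible [11, Section 5.3.1].

**3. The functor $L$.** Let $\bar J$ be $J$ together with the elements $(r,\infty)$ for $0\le r<\infty$. The elements $(m,m)$ and $(m,\infty)$ form a subposet $D\cong[0,\infty)\times[1]$. On all of $\mathrm{Fun}(J,\mathcal S)$, the functor $L$ is left Kan extension to $\bar J$ followed by restriction to $D$. We have $\mathcal H=L^{-1}(\mathcal A)$, since the diagonal is cofinal in $J$.

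The right adjoint $L'$ is right Kan extension to $\bar J$ followed by restriction to $J$. The cospan $(r,\infty)\to(m,\infty)\leftarrow(m,m)$ is coinitial among the elements of $D$ above $(r,m)$: below each such element lies either one end of the cospan or all of it. Therefore
$$L'(G\to F)(r,m)=F(r)\times_{F(m)}G(m).$$
The counit is an equivalence at $(m,m)$. At $(r,\infty)$, it is the projection $F(r)\times_{F(\infty)}G(\infty)\to F(r)$, which is an equivalence for an anchor. So $L'$ maps $\mathcal A$ into $\mathcal H$ and is a fully faithful right adjoint of $L:\mathcal H\to\mathcal A$. □

### 3.2 Exhaustions as Simplicial Complexes

We now encode the two parameters by two weight functions.

**Definition 3.2.1:** A **normed complex** is a simplicial complex $K$ with a function $w$ from its simplices to $[0,\infty)$ such that $w(\sigma)\le w(\tau)$ for $\sigma\subseteq\tau$. A **gauge** on it is a function $b$ from its vertices to $[0,\infty)$ such that
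$$w(\sigma)\le b(\sigma):=\max_{v\in\sigma}b(v)\qquad\text{for all simplices }\sigma.$$
A morphism of **gauged complexes** is a simplicial map that increases neither $w$ nor $b$. We write
$$K_r=\{\sigma\mid w(\sigma)\le r\},\qquad K(r,m)=\{\sigma\mid w(\sigma)\le r,\ b(\sigma)\le m\}.$$

Since $w\le b$, the complex $K(m,m)$ is the full subcomplex on the vertices with $b\le m$.

**Lemma 3.2.2:** The functor $K\mapsto K(-,-)$ from gauged complexes to $\mathrm{Fun}(J,\mathcal S)$ is a presentation.

**Proof:** Let $u(K)=\mathit{Tup}(K(-,-))$. By Lemma 2.1.3 (2), it suffices to find $u'$ as in Lemma 2.1.2 (2).

For $H:J\to\mathit{sSet}$, let $u'(H)=\mathit{Ord}(\mathit{Pos}(BH))$. The grade is a monotone map $\mathit{Pos}(BH)\to J$. Define $(w(\sigma),b(\sigma))$ to be the grade of the largest element of a chain $\sigma$. This is a gauged complex with $u'(H)(j)=\mathit{Ord}(\mathit{Pos}(B_jH))$. Section 2.2 gives weak homotopy equivalences
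$$H(j)\longleftarrow N\mathit{Pos}(B_jH)\longrightarrow\mathit{Tup}(u'(H)(j)),$$
natural in $j$ and $H$. They join $uu'$ to the identity.

If $H=u(K)$, the left arrow is determined by its effect on vertices, and it sends chains of grade at most $j$ to simplices of $K(j)$. It thus defines a natural morphism of gauged complexes $u'u(K)\to K$, which completes the two arrows to a commutative triangle. By two-out-of-three, this morphism is a homotopy equivalence at every $j$. □

**Definition 3.2.3:** A gauged complex is **admissible** if

- (K1) every component of every $K_r$ meets $K_0$,
- (K2) for every component $C$ of $K$ and every $m$, the complex $C\cap K(m,m)$ is empty or contractible.

Under (K2), each component is an increasing union of contractible complexes and hence contractible. So the admissible complexes are exactly those with $K(-,-)\in\mathcal H$. Filtered colimits of simplicial sets are homotopy colimits, so $K(r,\infty)\simeq K_r$. Proposition 3.1.2 and Lemma 3.2.2 now give the following.

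**Corollary 3.2.4:** The functor $K\mapsto(K_r)_{r>0}$ from admissible gauged complexes to $\mathcal P$ is a presentation.

### 3.3 Complete Gauged Complexes

Two further properties make a norm resemble a diameter.

**Definition 3.3.1:** A normed complex is **reduced** if all its vertices have norm $0$. It is **complete** if it is reduced and each of its components is a full simplex.

Complete gauged complexes are admissible.

**Proposition 3.3.2:** The functor $K\mapsto(K_r)_{r>0}$ from complete gauged complexes to $\mathcal P$ is a presentation.

**Proof:** We start from Corollary 3.2.4 and apply Lemma 2.1.2 (2) twice.

**1. From admissible to reduced admissible complexes.** A *walk* in $K$ is a sequence $\gamma=(v_0,\dots,v_k)$ of vertices with $k\ge0$ and $w(v_0)=0$, such that each $\{v_{i-1},v_i\}$ is a simplex. Repetitions are allowed. Put
$$e(\gamma)=v_k,\qquad w(\gamma)=\max_iw(\{v_{i-1},v_i\}),\qquad b(\gamma)=\max_ib(v_i),$$
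with $w(\gamma)=0$ for $k=0$. Let $K'$ have the walks as vertices, and let a finite set $\sigma$ of walks be a simplex if $e(\sigma)$ is one. With the gauge $b$ and the norm
$$w'(\sigma)=\max\Big(w(e(\sigma)),\ \max_{\gamma\in\sigma}w(\gamma)\Big),$$
this is a gauged complex, and $e:K'\to K$ is a natural morphism.

The vertices of $K'(r,m)$ are the walks inside $K(r,m)$. Their end points fill those components of $K(r,m)$ that contain a vertex of norm $0$. The preimage of any simplex in these components is a full simplex. By Lemma 2.2.1, $K'(r,m)\to K(r,m)$ is thus a homotopy equivalence onto a union of components. The same argument and (K1) show that $K'_r\to K_r$ is a homotopy equivalence for all $r\ge0$. Hence $K'$ is admissible.

For a walk with $k\ge1$, let $\gamma^-=(v_0,\dots,v_{k-1})$. Then $\{\gamma^-,\gamma\}$ is an edge of $K'$, and both this edge and the vertex $\gamma$ have norm $w(\gamma)$. Define $K''$ by lowering the norms of all vertices and all these edges to $0$. This is functorial, and $K''$ is reduced and admissible.

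The complex $K''_r$ arises from $K'_r$ by adding $\gamma$ and $\{\gamma^-,\gamma\}$ for each walk with $w(\gamma)>r$. If we add them in order of increasing $k$, each new vertex is a leaf at the time it is added. So $K'_r\to K''_r$ is a homotopy equivalence.

This gives the zigzag $K\leftarrow K'\to K''$ of admissible complexes. If $K$ is reduced, then $v\mapsto(v)$ is a natural section of $e$. It yields a natural equivalence $K\to K''$ within reduced admissible complexes.

**2. From reduced admissible to complete complexes.** Let $\bar K$ arise from $K$ by replacing each component by the full simplex on its vertices. Give each new simplex $\sigma$ the norm $b(\sigma)$. Since $w\le b$, this norm is monotone and the construction is functorial. We have
$$\bar K_r=K_r\cup\bar K(r,r),\qquad K_r\cap\bar K(r,r)=K(r,r).$$
By (K2), the inclusion $K(r,r)\subseteq\bar K(r,r)$ is a homotopy equivalence. So its pushout $K_r\subseteq\bar K_r$ is one as well. Finally, $\bar K=K$ if $K$ is complete. □

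## 4 Extended Pseudo-Metric Spaces and the $\ell_\infty$ Realization

The norm of a complete gauged complex may violate the triangle inequality, and it need not be determined by the edges. We now remove both differences without changing any level up to homotopy. This is the geometric part of the proof.

### 4.1 Gauged Metric Spaces

**Definition 4.1.1:** A **gauge** on an extended pseudo-metric space $M$ is a function $b:M\to[0,\infty)$ with
$$d(x,y)\le\max(b(x),b(y))\qquad\text{whenever }d(x,y)<\infty.$$
Gauged spaces and non-expansive maps that do not increase the gauge form the category $\mathit{GMet}$.

The finite nonempty subsets of $M$ with finite diameter, normed by their diameter, form a complete gauged complex with levels $\mathit{VR}_r(M)$. In this way, $\mathit{GMet}$ is a full subcategory of the complete gauged complexes.

**Lemma 4.1.2:** The forgetful functor $\mathit{GMet}\to\mathit{EPMet}$ is a presentation.

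**Proof:** The fiber over a chain of maps $\phi_i:M_i\to M_{i+1}$ is equivalent to the poset of gauges $(b_0,\dots,b_n)$ with $b_{i+1}\phi_i\le b_i$. This poset is closed under pointwise maxima. By Lemma 2.1.3 (1), it suffices to show that it is nonempty.

Choose a point $p$ in each class of points of $M_i$ at finite distance from each other, and put $c_i(x)=2d(x,p)$ on this class. Then $c_i$ is a gauge, and so is every larger function. Set $b_n=c_n$ and $b_i=\max(c_i,b_{i+1}\phi_i)$. □

### 4.2 The $\ell_\infty$ Realization

A point of Spivak's realization is a convex combination of vertices. Identifying two vertices adds their coordinates, which singles out $\ell_1$ among the $\ell_p$ metrics [20, Section 4.2].

A point of our realization is instead a simplex that grows with time, starting from a vertex. It must lie in $K_t$ at time $t$, and we observe it until a time $T$. Its coordinates are the times at which the vertices enter. Identifying two vertices takes the minimum of their coordinates, which is non-expansive for $\ell_\infty$.

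**Definition 4.2.1:** Let $K$ be a complete gauged complex with vertex set $V$. Its **$\ell_\infty$ realization** $\mathit{SupRe}(K)$ consists of the triples $(v,T,f)$ with $v\in V$, $T\in[0,\infty)$ and $f:V\to[0,T]$ such that

- (R1) $f(v)=0$ and $b(v)\le T$,
- (R2) the set $\{f\le t\}$ is a simplex of $K_t$ for all $0\le t<T$.

The distance between $(v,T,f)$ and $(v',T',f')$ is $\infty$ if $v$ and $v'$ lie in different components of $K$. Otherwise it is
$$\max\Big(|T-T'|,\ \sup_{u\in V}|f(u)-f'(u)|\Big).$$
This number is at most $\max(T,T')$, so $(v,T,f)\mapsto T$ is a gauge.

**Lemma 4.2.2:** This defines a functor $\mathit{SupRe}$ from complete gauged complexes to $\mathit{GMet}$. The map
$$\epsilon:\mathit{SupRe}(K)\to K,\qquad(v,T,f)\mapsto v,$$
is a natural morphism of gauged complexes.

**Proof:** A morphism $\phi$ sends $(v,T,f)$ to $(\phi(v),T,\phi_*f)$. Here $\phi_*f(u')$ is the infimum of $f$ on $\phi^{-1}(u')$, taken in $[0,T]$, so that an empty fiber gives $T$. The sets in (R2) are finite, so an infimum below $T$ is attained. Hence $\{\phi_*f\le t\}=\phi(\{f\le t\})$ for $t<T$, which proves (R2). Condition (R1) and the functor laws follow directly. On a nonempty fiber, the infima of $f$ and $f'$ differ by at most $\sup|f-f'|$. On an empty fiber, they differ by $|T-T'|$. So the map is non-expansive.

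The map $\epsilon$ is natural, and it does not increase the gauge by (R1). Let $A$ be a finite nonempty set of points $(v_a,T_a,f_a)$ with diameter $r<\infty$. The vertices $v_a$ lie in one component, so $\epsilon(A)$ is a simplex. We must show that $w(\epsilon(A))\le r$.

- Suppose that $T_a>r$ for some $a$. For all $a'\in A$, we have $f_a(v_{a'})\le f_{a'}(v_{a'})+r=r$. Thus $\epsilon(A)\subseteq\{f_a\le r\}$, which lies in $K_r$ by (R2).
- Otherwise, $w(\epsilon(A))\le b(\epsilon(A))\le\max_aT_a\le r$ by (R1). □

For the finite variant, we will restrict the coordinates. Let $\Lambda\subseteq[0,\infty)$ contain all values of $w$ and $b$. We write $\mathit{SupRe}_\Lambda(K)$ for the subspace on which $T$ and all values of $f$ lie in $\Lambda$.

**Theorem 4.2.3:** Let $r>0$, and suppose that any two elements of $\Lambda$ are joined by a finite monotone sequence in $\Lambda$ with steps of size at most $r$. Then
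$$\epsilon:\mathit{VR}_r(\mathit{SupRe}_\Lambda(K))\longrightarrow K_r$$
is a homotopy equivalence. In particular, this holds for $\Lambda=[0,\infty)$ and all $r>0$.

**Proof:** Fix a simplex $\tau$ of $K_r$, and put $\omega=w(\tau)\le r$. Let $M_\tau$ be the subspace of points with $v\in\tau$. By Lemma 2.2.1, it suffices to show that $\mathit{VR}_r(M_\tau)$ is contractible.

It is nonempty: take $v\in\tau$ and $T=b(v)$, and let $f$ be $0$ at $v$ and $T$ elsewhere. It remains to show that $\mathit{VR}_r(A)\to\mathit{VR}_r(M_\tau)$ is null-homotopic for every finite nonempty $A\subseteq M_\tau$. We move $A$ into a single simplex in three steps.

**1. Delay all vertices other than $v$ until time $\omega$.** Define $\rho(v,T,f)=(v,\max(T,\omega),f')$, where
$$f'(v)=0,\qquad f'(u)=\max(f(u),\omega)\quad\text{for }u\ne v.$$
For $0\le t<\omega$, the set $\{f'\le t\}=\{v\}$ has norm $0$. For $\omega\le t<\max(T,\omega)$, we have $t<T$ and $\{f'\le t\}=\{f\le t\}$. So $\rho$ maps $M_\tau$ to itself.

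Let $\alpha,\beta\ge0$ with $|\alpha-\beta|\le r$. If $\alpha'\in\{\alpha,\max(\alpha,\omega)\}$ and $\beta'\in\{\beta,\max(\beta,\omega)\}$, then
$$\alpha'\le\max(\beta+r,\omega)=\beta+r\le\beta'+r,$$
and symmetrically $\beta'\le\alpha'+r$. We apply this to each coordinate. It shows that $d(x,y)\le r$ implies $d(\rho x,y)\le r$ and $d(\rho x,\rho y)\le r$. Thus $\rho$ is simplicial on $\mathit{VR}_r(M_\tau)$ and contiguous to the identity.

After replacing $A$ by $\rho(A)$, we may assume that its points satisfy $T\ge\omega$ and $f(u)\ge\omega$ for $u\ne v$.

**2. Remove the vertices outside $\tau$.** Let $T^*$ be the largest value of $T$ on $A$. For $s\in\Lambda\cap[\omega,T^*]$, define $h_s(v,T,f)=(v,\max(T,s),f_s)$ on $A$, where
$$f_s=f\ \text{ on }\tau,\qquad f_s=\max(f,s)\ \text{ outside }\tau.$$
We check (R2) for $0\le t<\max(T,s)$.

- For $t<\omega$, the set $\{f_s\le t\}$ is $\{v\}$.
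- For $\omega\le t<s$, it is a face of $\tau$, so its norm is at most $\omega\le t$.
- For $s\le t$, we have $t<T$, and the set equals $\{f\le t\}$.

So $h_s$ maps $A$ into $M_\tau$. Moreover,
$$d(h_sx,h_{s'}y)\le\max(d(x,y),|s-s'|).\tag{1}$$
Hence the maps $h_s$ are simplicial, and $h_s$ and $h_{s'}$ are contiguous if $|s-s'|\le r$. By the assumption on $\Lambda$, the inclusion $h_\omega$ is homotopic to $h_{T^*}$. We may now assume in addition that all points of $A$ have $T=T^*$, and $f=T^*$ outside $\tau$.

**3. Advance the vertices of $\tau$ to time $\omega$.** For $s\in\Lambda\cap[\omega,T^*]$, let $k_s$ replace $f$ by $\min(f,s)$ on $\tau$ and leave everything else unchanged. The new sublevel sets are $\{v\}$ for $t<\omega$ and faces of $\tau$ for $\omega\le t<T^*$. So $k_s$ maps $A$ into $M_\tau$. These maps also satisfy (1), and hence the inclusion $k_{T^*}$ is homotopic to $k_\omega$.

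The points of $k_\omega(A)$ have the same $T$ and the same coordinates outside $\tau$. Their coordinates on $\tau$ are $0$ or $\omega$. So $k_\omega(A)$ has diameter at most $\omega\le r$ and is a simplex. □

### 4.3 The Equivalence

**Theorem 4.3.1:** The functor $\mathit{VR}:\mathit{EPMet}\to\mathcal P$ is a presentation. In particular, if $W$ denotes the weak equivalences, it induces an equivalence of ∞-categories
$$\mathit{EPMet}[W^{-1}]\simeq\mathcal P.$$

**Proof:** By Proposition 3.3.2, complete gauged complexes present $\mathcal P$. By Lemma 4.2.2 and Theorem 4.2.3, the functor $\mathit{SupRe}$ and the transformation $\epsilon$ satisfy Lemma 2.1.2 (2) for the full subcategory $\mathit{GMet}$. Hence $\mathit{GMet}\to\mathcal P$ is a presentation. It is the composite of the forgetful functor with $\mathit{VR}$. The claim follows from Lemma 4.1.2 and Lemma 2.1.2 (1). □

Together with Lemma 2.3.2, this proves the Main Theorem. The same classification holds under the other common conventions.

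**Corollary 4.3.2:** The following functors are presentations.

1. The functor $\mathit{VR}$ from nonempty ordinary metric spaces to the objects of $\mathcal P$ with contractible colimit.
2. For $0<R<\infty$, the functor $M\mapsto(\mathit{VR}_r(M))_{0<r<R}$ from nonempty ordinary metric spaces to the nonempty diagrams $(0,R)\to\mathcal S$ that satisfy (A).
3. The Vietoris–Rips functor defined by $\operatorname{diam}<r$, from $\mathit{EPMet}$ to the objects $F$ of $\mathcal P$ for which all maps $\operatorname{colim}_{s<r}F(s)\to F(r)$ are equivalences.

**Proof:**

1. Restricting Theorem 4.3.1 gives the claim for nonempty pseudo-metric spaces with finite distances. The projection to the metric quotient is a natural weak equivalence by Lemma 2.2.1, so Lemma 2.1.2 (2) applies.
2. On the target of 1, restriction to $(0,R)$ has a fully faithful right adjoint, which sets $F(r)=*$ for $r\ge R$.
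3. Put $F^<(r)=\operatorname{colim}_{s<r}F(s)$. This operation preserves constant diagrams, maps that are levelwise surjective on $\pi_0$, and $F(\infty)$. So it preserves $\mathcal P$. It takes values in the stated subcategory and inverts the natural map $F^<\to F$. By Lemma 2.1.2 (2), it is a presentation of this subcategory. Now compose with $\mathit{VR}$. □

### 4.4 The Finite $\ell_\infty$ Realization

On a bounded range of scales, the gauge can be constant, and the realization takes a simple form.

**Theorem 4.4.1:** Let $K$ be a finite reduced normed complex with vertex set $V\ne\emptyset$, and let $R>0$. Equip
$$Q=\{f\in[0,R]^V\mid\{f\le t\}\text{ is a simplex of }K_t\text{ for all }0\le t<R\}$$
with the $\ell_\infty$ metric.

1. The space $Q$ is a compact polyhedron, and $\mathit{VR}_r(Q)\simeq K_r$ for $0<r<R$, naturally in $r$.
2. For every $\delta>0$, there is a finite subset $X\subseteq Q$ with $\mathit{VR}_r(X)\simeq K_r$ for $\delta\le r<R$, naturally in $r$.

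If $K$ is contractible and $R\ge\max w$, both equivalences extend to all $r\ge R$.

**Proof:** Let $K^R$ be the full simplex on $V$ with the constant gauge $R$. Its norm $w^R$ is $\min(w,R)$ on $K$ and $R$ elsewhere. Then $K^R_r=K_r$ for $r<R$. Under the last assumption, $K_r\subseteq K^R_r$ is a homotopy equivalence for all $r$.

The set $Q$ is defined by $\min f=0$ and the inequalities $\max_{u\in\sigma}f(u)\ge w^R(\sigma)$ for nonempty $\sigma\subseteq V$. So it is a finite union of boxes.

Let $\Lambda\subseteq[0,R]$ contain $R$ and the values of $w^R$. Then (R1) forces $T=R$. Forgetting $v$ is therefore a distance-preserving surjection $\mathit{SupRe}_\Lambda(K^R)\to Q\cap\Lambda^V$. We apply Lemma 2.2.1 and Theorem 4.2.3, with $\Lambda=[0,R]$ for 1, and with a finite $\Lambda$ whose gaps are at most $\delta$ for 2. □

**Example 4.4.2:** For the triangle from Section 1.1 and $R=2$, the space $Q$ consists of all permutations of the points $(0,s,2)$ with $1\le s\le2$. These form three disjoint arcs. The Vietoris–Rips complex joins them to a circle at scale $1$ and becomes contractible at scale $2$.

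## 5 Metric Spaces as a Homotopy Theory

We now state concrete consequences of Theorem 4.3.1, show that two natural strengthenings are false, and return to UMAP.

### 5.1 Realization of Invariants and Maps

**Corollary 5.1.1:**

1. Two extended pseudo-metric spaces have equivalent Vietoris–Rips persistent spaces if and only if they are joined by a zigzag of non-expansive weak equivalences.
2. Every morphism in $\mathcal P$ is equivalent to $\mathit{VR}(f)$ for a non-expansive map $f$.
3. Let $n\ge1$. A functor $A$ from $(0,\infty)$ to abelian groups is isomorphic to $r\mapsto H_n(\mathit{VR}_r(M);\mathbb Z)$ for a metric space $M$ if and only if $\operatorname{colim}A=0$. In this case, $M$ can be chosen such that every $\mathit{VR}_r(M)$ is an Eilenberg–MacLane space of type $(A(r),n)$.

**Proof:** The first two claims are (P3) and (P2). In the third, necessity follows from (B). Conversely, apply a functorial pointed Eilenberg–MacLane construction to $A$. The base point gives (A), and the colimit is contractible. Corollary 4.3.2 (1) and the Hurewicz theorem give the claim. □

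### 5.2 Model Structures and Strict Inverses

The classical comparison between spaces and simplicial sets is a Quillen equivalence, and its inverse is an ordinary functor. Neither property carries over. This explains the choices of anchors and gauges in our proof.

**Proposition 5.2.1:** There is no model structure on $\mathit{EPMet}$ whose weak equivalences are $W$.

**Proof:** The localization of a model category has pushouts [2, Section 7.5]. By Theorem 4.3.1, it suffices to show that the span $*\leftarrow*\sqcup*\to*$ of constant diagrams has no pushout in $\mathcal P$.

A pushout would be an object $C$ with a map from the constant diagram $S^1$, through which every map $S^1\to F$ with $F\in\mathcal P$ factors. Since $C(\infty)$ is discrete and $S^1$ is compact, $S^1\to C(r)$ is null-homotopic for some $r$. Let $F$ be $S^1$ on $(0,r]$ and a point afterwards. Then $F\in\mathcal P$, and the canonical map $S^1\to F$ is the identity at $r$. So it does not factor through $C$. □

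**Proposition 5.2.2:** There is no functor $\Psi$ from the normed simplicial sets satisfying (A) and (B) to $\mathit{EPMet}$ such that $\mathit{VR}(\Psi(S))$ and $S$ are naturally equivalent in $\mathcal P$.

**Proof:** Let $S$ be the simplicial set of all tuples in $\{0,1\}$. Give each simplex as its norm the least $n$ for which it lies in the $n$-skeleton. Then $S$ satisfies (A) and (B). The $n$-skeleton is the sphere $S^n$, and exchanging $0$ and $1$ acts antipodally.

If $\Psi$ existed, this exchange would induce an isometric involution $g$ of $M=\Psi(S)$. Since $S$ is contractible, $M$ is nonempty and has finite distances. An orbit $\{x,gx\}$ thus spans an invariant simplex of $\mathit{VR}_n(M)$ for some integer $n\ge1$. Its barycenter is a fixed point. By naturality, the antipodal action on $S^n$ has a homotopy fixed point. This is an equivariant map $S^\infty\to S^n$, which contradicts the Borsuk–Ulam theorem. □

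### 5.3 Discussion

We relate these results to the reasoning in [14] that Wegmann examines in [20, Section 5.4].

1. UMAP treats the passage from metric spaces to fuzzy simplicial sets as an analogue of the passage from topological spaces to simplicial sets. Theorem 4.3.1 proves that this analogy holds for the whole homotopy theory. The way back is given by the $\ell_\infty$ realization. By Section 1.1, the finite metric realization cannot serve this purpose.

2. UMAP merges several local metrics $d_1,\dots,d_N$ on a finite dataset by a fuzzy union of their nerves. Take this union simplex by simplex, with respect to any $T$-conorm $c$. A tuple with underlying set $\sigma$ then has the membership strength
   $$c\big(e^{-\operatorname{diam}_1\sigma},\dots,e^{-\operatorname{diam}_N\sigma}\big).$$
   This strength is $1$ on vertices and does not increase as $\sigma$ grows. Its negative logarithm makes the sets of positive strength a finite reduced normed complex. By Theorem 4.4.1, a single explicit compact metric space has the same persistent homotopy type as the union at all strengths in $(e^{-R},1)$. So incompatible local metrics can be merged within metric spaces, provided that new points are allowed.

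3. The nerve of a finite dataset has no hidden homotopical regularity. By Theorem 4.4.1 (2), every finite reduced normed complex occurs on any given range $\delta\le r<R$. Guarantees about the topology seen in such a range must therefore come from assumptions on the data.

The equivalence concerns all extended pseudo-metric spaces. For finite spaces we have proved the realization statement of Theorem 4.4.1, but we have not computed the localization of the category of finite spaces on its own. Our results also make no claim about the optimization step of UMAP.
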